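\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\fin}{\hfill$\blacksquare$}

\begin{document}

\begin{center}
{\sc \Large A One-Tree Proof of Biau's\\ Random Forests Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Biau showed that a random forest with midpoint cuts converges at a rate governed by the number of relevant variables. We give a proof of his risk bound, constants included, that takes about one page. It looks at a single tree and rests on one conditioning and one generating function. It applies to any distribution of the inputs and any number of trees. As a complement, we shorten the proof of the finer bounds that describe the gain from averaging.
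\end{abstract}

\section{Introduction}
\subsection{Random forests}
A random forest (Breiman \cite{Bre01}) predicts by averaging many randomized regression trees. Much of the theory, surveyed by Biau and Scornet \cite{BS}, concerns models in which the trees are grown without looking at the training sample. One such model was proposed by Breiman \cite{Bre04} and analysed by Biau \cite{Biau}. The main theorem of \cite{Biau} (Theorem 2.2; we use the numbering of the arXiv version) is a risk bound which gives the rate $n^{-0.75/(S\log 2+0.75)}$ when the regression function depends on only $S$ of the $d$ variables and the cuts concentrate on those variables.
\medskip

Biau's proof treats the variance and the bias of the forest in two separate propositions. The first compares two independent trees, using second inverse moments of binomial variables, H\"older's inequality and a contour integral. The second integrates over a cell one coordinate at a time. Klusowski \cite{Klu} later found the sharp rate for the model. His bias argument is short, but his variance argument starts from Biau's two-tree inequality and adds an estimate for multinomial vectors.
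\medskip

We show that none of this machinery is needed for Biau's theorem. Despite the appearance of its constants, the stated bound is satisfied by an individual tree, and it passes to the forest by convexity.
\medskip

The tools we use are classical. The treatment of one tree is modelled on that of the partitioning estimate in Gy\"orfi et al.~\cite[Chapter 4]{GKKW}. Biau himself uses Jensen's inequality for consistency and for the bias, and Mourtada et al.~\cite{MGS} use it to obtain rates for Mondrian forests. Two papers are particularly close. Arlot and Genuer \cite[Proposition 2]{AG} bound the estimation error of a purely random forest by that of one tree, which they control for a general design, with other constants. Duroux and Scornet \cite{DS} bound the bias of median forests by the diameter of a cell, as we do here. Our contribution is to arrange these ideas into a direct proof of Biau's exact statement, with no intermediate estimator and no lemma on binomial sums.

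\subsection{The model}
Let $(\bX,Y),(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be i.i.d.\ pairs in $[0,1]^d\times\mathbb R$ with $\E Y^2<\infty$. Write $\mu$ for the law of $\bX$, and $r(\bx)=\E[Y\,|\,\bX=\bx]$. Fix a number $k_n\geq2$ and probabilities $p_{n1},\dots,p_{nd}\in(0,1)$ with sum $1$. Put $m=\lceil\log_2k_n\rceil$, so that
$$k_n\leq 2^m\leq 2k_n.$$
A tree is grown from $[0,1]^d$ in $m$ rounds. In each round, every current cell independently draws a coordinate, equal to $j$ with probability $p_{nj}$, and is halved along it. Points on the cut go to the upper half. The collection $\Theta$ of all draws is independent of the pairs above.
\medskip

The $2^m$ leaves partition the cube. Let $A$ be the leaf containing $\bX$, let $V_1,\dots,V_d$ be its side lengths, and let $N$ be the number of indices $i$ with $\bX_i\in A$. Set $W_i=1/N$ for these indices and $W_i=0$ for the others. The tree and forest estimates are
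$$r_n(\bX,\Theta)=\sum_{i=1}^nW_iY_i\qquad\mbox{and}\qquad\bar r_n(\bX)=\E_\Theta\left[r_n(\bX,\Theta)\right],$$
where $\E_\Theta$ integrates over $\Theta$ alone. In particular, a tree predicts $0$ on an empty leaf.
\medskip

The results are stated in Section 2 and discussed in Section 3. All proofs are in Section 4.

\section{Asymptotic analysis}
The following assumptions are in force throughout.
\begin{enumerate}
\item There are a set $\cS\subset\{1,\dots,d\}$ of $S\geq2$ \emph{strong} coordinates and a function $r^\star$ on $[0,1]^S$, $L$-Lipschitz for the Euclidean norm, such that $r(\bx)=r^\star(\bx_\cS)$ for $\mu$-almost all $\bx$.
\item The conditional variance of $Y$ given $\bX$ is at most a constant $\sigma^2>0$.
\end{enumerate}
These are the assumptions of \cite{Biau}, except that $\mu$ need not be uniform. We write
$$B=\sup_{\bx\in[0,1]^d}r^2(\bx),\qquad\alpha=\frac{0.75}{S\log2},\qquad p_{nj}=\frac{1+\xi_{nj}}{S}\quad(j\in\cS),$$
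and $\E[Z]^2$ stands for the expectation of $Z^2$. The whole argument is contained in a bound for one tree.

\begin{pro}\label{tree}
For every distribution $\mu$,
$$\E\left[r_n(\bX,\Theta)-r(\bX)\right]^2\leq\left(4\sigma^2+2e^{-1}B\right)\frac{k_n}{n}+L^2\sum_{j\in\cS}\left(1-\tfrac34p_{nj}\right)^m.$$
The forest $\bar r_n$ satisfies the same inequality.
\end{pro}

Biau's theorem follows by enlarging the right-hand side.

\begin{theo}[Biau]\label{main}
Let $\gamma_n=\min_{j\in\cS}\xi_{nj}$. For every distribution $\mu$, and in particular for the uniform one,
$$\E\left[\bar r_n(\bX)-r(\bX)\right]^2\leq\Xi_n\frac{k_n}{n}+\frac{2SL^2}{k_n^{\alpha(1+\gamma_n)}},$$
where
$$\Xi_n=C\sigma^2\left(\frac{S^2}{S-1}\right)^{S/2d}(1+\xi_n)+2e^{-1}B,\qquad C=\frac{288}{\pi}\left(\frac{\pi\log2}{16}\right)^{S/2d},$$
and
$$1+\xi_n=\prod_{j\in\cS}\left[(1+\xi_{nj})\left(1-\frac{\xi_{nj}}{S-1}\right)\right]^{-1/2d}.$$
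\end{theo}

This $\xi_n$ is the sequence specified in \cite[Remark 1]{Biau}. It is a function of the $\xi_{nj}$, $j\in\cS$, and tends to $0$ when they do. Balancing the two terms of the bound gives the rate of convergence. Let $\Xi$ denote $\Xi_n$ with $\xi_n$ replaced by $0$.

\begin{cor}\label{rate}
Suppose that $\xi_{nj}\to0$ for all $j\in\cS$. There is an $n_0$, depending only on these sequences, such that if $n\geq n_0$, $c>0$ and $k_n=c\,(L^2n/\Xi)^{1/(1+\alpha)}\geq2$, then
$$\E\left[\bar r_n(\bX)-r(\bX)\right]^2\leq\left(c+Sc^{-\alpha}\right)\left(\frac{\Xi L^{2/\alpha}}{n}\right)^{\frac{0.75}{S\log2+0.75}}.$$
\end{cor}

Corollary 2.1 of \cite{Biau} obtains this rate under the stronger condition $\xi_{nj}\log n\to0$. The room comes from a small loss in the exponent $\alpha$, already noticed in \cite{DS}.
\medskip

The results above do not measure what is gained by averaging. That gain appears in \cite[Proposition 2.1]{Biau} as a logarithmic factor in the variance, which is dropped in the main theorem, and it is determined sharply in \cite{Klu}. Although Theorem \ref{main} does not depend on it, it too has a short proof. Put $\tilde r_n(\bX)=\sum_i\E_\Theta[W_i]\,r(\bX_i)$. This is the conditional mean of $\bar r_n(\bX)$ given $\bX,\bX_1,\dots,\bX_n$, so the risk of the forest is the sum of the two left-hand sides below.

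\begin{pro}\label{forest}
Let $\mu$ be uniform. Partition $\{1,\dots,d\}$ into $s\geq2$ nonempty blocks, and let $q_1,\dots,q_s$ be the sums of the $p_{nj}$ over the blocks. Then
\begin{align}
\E\left[\bar r_n(\bX)-\tilde r_n(\bX)\right]^2&\leq\frac{4\sigma^2k_n}{n}\min\left(1,\frac{3^s}{2\sqrt{m^{s-1}q_1\cdots q_s}}\right),\label{var}\\
\E\left[\tilde r_n(\bX)-r(\bX)\right]^2&\leq2L^2\Big(\sum_{j\in\cS}\left(1-\tfrac12p_{nj}\right)^m\Big)^2+2Be^{-n/2k_n}.\label{bias}
\end{align}
\end{pro}

\noindent{\bf Remark 1}\quad Take $S$ blocks, each containing one strong coordinate, and suppose that $\xi_{nj}\log n\to0$ for $j\in\cS$. Let $\beta=-2\log_2(1-1/(2S))$. For $k_n\leq n$, the risk is then
$$\mathcal O\left(\frac{k_n}{n(\log k_n)^{(S-1)/2}}+k_n^{-\beta}+e^{-n/2k_n}\right).$$
Choosing $k_n^{1+\beta}=n(\log n)^{(S-1)/2}$ gives $(n(\log n)^{(S-1)/2})^{-\beta/(1+\beta)}$, which is Klusowski's rate.\fin
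\medskip

\noindent{\bf Remark 2}\quad In our notation (see (\ref{const}) below), \cite[Proposition 2.1]{Biau} bounds the left-hand side of (\ref{var}) by
$$\frac{288\,\sigma^2k_n}{\pi n}\prod_{j\in\cS}b_j^{1/2d},\qquad\mbox{where }b_j=\frac{\pi}{16\,p_{nj}(1-p_{nj})\log_2k_n}.$$
This follows from (\ref{var}). Indeed, write that left-hand side as $4\sigma^2\tau k_n/n$. Using the two blocks formed by $\{j\}$ and its complement, we get $\tau\leq1$ and $\tau^2\leq324\,b_j/\pi$. Hence $4\tau\leq4\tau^{S/d}\leq(72/\sqrt\pi)\prod_{j\in\cS}b_j^{1/2d}$, and $72/\sqrt\pi<288/\pi$.

This also repairs a step in the arXiv version of \cite{Biau}. Lemma 5.2$(iii)$ there implies that $\E\,2^{-d(Z_1-Z_2)_+}\to0$ for independent $\mathcal B(m,p)$ variables as $m\to\infty$, whereas this expectation is at least $\Prob(Z_1\leq Z_2)\geq1/2$. The proposition deduced from that lemma is nevertheless correct as stated, as we have just seen.\fin

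\section{Discussion}
The proof of Theorem \ref{main} is short for three reasons. Jensen's inequality is applied to the entire error, so no pair of trees is ever considered. Next, once all the inputs are given, a tree is an average of independent variables, so no integral over a cell is computed. Finally, the noise and the empty leaves are controlled by the same generating function, through its integral and its value at an endpoint. The bound on the contribution of a leaf does not involve its mass, and this is why $\mu$ plays no role.
\medskip

The argument is also flexible. Proposition \ref{tree} holds for an average of finitely many trees, again by convexity. The probabilities of the cuts may vary from node to node, as they do in the second-sample scheme of \cite[Section 3]{Biau}. Suppose that $\Theta$ remains independent of $\bX$ and the sample, that the cuts are at midpoints, and that each strong coordinate is chosen with probability at least $p$ given the earlier cuts. Then the same proof gives Proposition \ref{tree} with $p$ in place of $p_{nj}$. Whether a given empirical rule achieves such a $p$ is a separate question, which we do not address.
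\medskip

A single tree cannot have a smaller order of bias. If $\mu$ is uniform and $r(\bx)=\sum_{j\in\cS}x^{(j)}$, the variance of $r$ over $A$ is $\sum_{j\in\cS}V_j^2/12$. Since a tree is constant on its leaves, its risk is at least $\sum_{j\in\cS}(1-\frac34p_{nj})^m/12$, by Fact \ref{sides} below. Thus the adaptation to sparsity in Theorem \ref{main} is due to the choice of the cuts, whereas the faster rate of Remark 1 requires averaging.

\section{Proofs}
We need one fact about the size of the leaf $A$ and one about its occupancy.

\begin{fact}\label{sides}
For every $j$, $\;\E V_j^2=(1-\frac34p_{nj})^m$.
\end{fact}
Indeed, given $\bX$ and the earlier cuts, each of the $m$ rounds divides the square of the $j$-th side by $4$ with probability $p_{nj}$, and otherwise leaves it unchanged.

\begin{fact}\label{count}
For every distribution $\mu$,
$$\Prob(N=0)\leq\frac{2k_n}{en}\qquad\mbox{and}\qquad\E\left[\frac{\mathbf 1_{[N\geq1]}}{N}\right]\leq\E\left[\frac{2}{N+1}\right]\leq\frac{4k_n}{n}.$$
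\end{fact}
To see this, fix $\Theta$ and let $\mu_1,\dots,\mu_{2^m}$ be the masses of the leaves. Given that $\bX$ lies in leaf $\ell$, $N$ is a sum of $n$ independent indicators with mean $\mu_\ell$. So, for $0\leq u\leq1$ (with $0^0=1$),
$$\E\left[(1-u)^N\,|\,\Theta\right]=\sum_{\ell=1}^{2^m}\mu_\ell(1-u\mu_\ell)^n\leq\sum_{\ell=1}^{2^m}\mu_\ell\,e^{-nu\mu_\ell}.$$
At $u=1$, the left-hand side is $\Prob(N=0\,|\,\Theta)$ and each term on the right is at most $1/(en)$. After integration over $u\in[0,1]$, the left-hand side is $\E[1/(N+1)\,|\,\Theta]$ and each term on the right is at most $1/n$. There are at most $2k_n$ terms.

\subsection{Proof of Proposition \ref{tree}}
Condition on $\Theta,\bX,\bX_1,\dots,\bX_n$. If $N=0$, the squared error is $r^2(\bX)\leq B$. If $N\geq1$, then $r_n(\bX,\Theta)$ is an average of $N$ independent variables $Y_i$. Each has variance at most $\sigma^2$. Each has mean $r(\bX_i)$ within $L(\sum_{j\in\cS}V_j^2)^{1/2}$ of $r(\bX)$, because $\bX_i$ and $\bX$ both lie in $A$. Adding the variance and the squared bias of this average, and taking expectations, we get
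$$\E\left[r_n(\bX,\Theta)-r(\bX)\right]^2\leq B\,\Prob(N=0)+\sigma^2\,\E\left[\frac{\mathbf 1_{[N\geq1]}}{N}\right]+L^2\sum_{j\in\cS}\E V_j^2.$$
The two facts give the bound for the tree. The bound for the forest follows from Jensen's inequality, $[\bar r_n(\bX)-r(\bX)]^2\leq\E_\Theta[r_n(\bX,\Theta)-r(\bX)]^2$.\fin

\subsection{Proof of Theorem \ref{main}}
We compare the bound with that of Proposition \ref{tree}. Since $m\geq\log_2k_n$, we have, for $j\in\cS$,
$$\left(1-\tfrac34p_{nj}\right)^m\leq e^{-\frac34p_{nj}\log_2k_n}=k_n^{-\alpha(1+\xi_{nj})}\leq k_n^{-\alpha(1+\gamma_n)}.$$
Substituting $\xi_{nj}=Sp_{nj}-1$, we find that the coefficient of $\sigma^2$ in $\Xi_n$ is
\begin{equation}\label{const}
C\left(\frac{S^2}{S-1}\right)^{S/2d}(1+\xi_n)=\frac{288}{\pi}\prod_{j\in\cS}\left[\frac{\pi\log2}{16\,p_{nj}(1-p_{nj})}\right]^{1/2d}.
\end{equation}
Each bracket is at least $(\pi\log2)/4>1/2$, and $S/2d\leq1$. The coefficient therefore exceeds $144/\pi>4$.\fin

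\subsection{Proof of Corollary \ref{rate}}
For $j\in\cS$, we have $1-\frac34p_{nj}\to1-\frac3{4S}<e^{-3/(4S)}=2^{-\alpha}$. Thus $(1-\frac34p_{nj})^m\leq k_n^{-\alpha}$ from some $n_0$ on. Also $\Xi\geq4\sigma^2+2e^{-1}B$, by (\ref{const}) evaluated at $p_{nj}=1/S$. Proposition \ref{tree} then bounds the risk by $\Xi k_n/n+SL^2k_n^{-\alpha}$, and it remains to insert the value of $k_n$.\fin

\subsection{Proof of Proposition \ref{forest}}
As in \cite{Biau}, let $\Theta'$ be an independent copy of $\Theta$, with leaf $A'\ni\bX$ and weights $W_i'$. Conditioning on the inputs gives
$$\E\left[\bar r_n(\bX)-\tilde r_n(\bX)\right]^2\leq\sigma^2\,\E\sum_{i=1}^n\left(\E_\Theta W_i\right)^2=\sigma^2\,\E\sum_{i=1}^nW_iW_i'.$$
Now $W_iW_i'\leq\frac12\left(W_i^2+(W_i')^2\right)\mathbf 1_{[\bX_i\in A\cap A']}$. By the symmetry between the two trees,
$$\E\sum_{i=1}^nW_iW_i'\leq\E\sum_{i=1}^nW_i^2\,\mathbf 1_{[\bX_i\in A\cap A']}=\E\left[\frac{\mathbf 1_{[N\geq1]}}{N}\cdot\frac{\mu(A\cap A')}{\mu(A)}\right].$$
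For the equality, condition on $\bX,\Theta,\Theta'$ and on the set of indices $i$ with $\bX_i\in A$. This fixes the weights $W_i$ and leaves those $N$ points uniform on $A$. Since $\mu(A)$ always equals $2^{-m}$, the count $N$ is independent of $(\bX,\Theta,\Theta')$. By Fact \ref{count}, the last expectation is therefore at most $4\rho k_n/n$, where
$$\rho=\E\left[\frac{\mu(A\cap A')}{\mu(A)}\right]\leq1.$$
Let $K_j$ and $K_j'$ count the cuts along coordinate $j$ that produce $A$ and $A'$. The vectors $K$ and $K'$ are independent and multinomial with parameters $(m;p_{n1},\dots,p_{nd})$. The $j$-th sides of $A$ and $A'$ are nested dyadic intervals, and $\sum_jK_j=\sum_jK_j'$. Hence, as observed in \cite{Klu},
$$\frac{\mu(A\cap A')}{\mu(A)}=\prod_{j=1}^d2^{-(K_j'-K_j)_+}=2^{-\|K-K'\|_1/2}.$$
Summing the entries of $K$ and $K'$ over each block does not increase their $\ell_1$ distance, and yields independent multinomial vectors with parameters $(m;q_1,\dots,q_s)$. Lemma \ref{multi} below now bounds $\rho$ and proves (\ref{var}).
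\medskip

For (\ref{bias}), we follow \cite{Klu} and average over $\Theta$ before squaring:
$$|\tilde r_n(\bX)-r(\bX)|\leq L\sum_{j\in\cS}\E_\Theta V_j+\sqrt B\;\E_\Theta\mathbf 1_{[N=0]}.$$
Here $\E_\Theta V_j=(1-\frac12p_{nj})^m$, by the argument of Fact \ref{sides}. Moreover,
$$\E\left[\E_\Theta\mathbf 1_{[N=0]}\right]^2\leq\Prob(N=0)=(1-2^{-m})^n\leq e^{-n/2k_n}.$$
The inequality $(a+b)^2\leq2a^2+2b^2$ completes the proof.\fin

\subsection{A technical result}
The following variant of Klusowski's multinomial estimate is used only for Proposition \ref{forest}. We derive it from the classical description of a multinomial vector as independent Poisson variables conditioned on their sum.

\begin{lem}\label{multi}
Let $Z$ and $Z'$ be independent multinomial vectors with parameters $(m;q_1,\dots,q_s)$, where $m\geq1$, $s\geq2$ and all $q_a>0$. Then
$$\E\,2^{-\|Z-Z'\|_1/2}\leq\frac{3^s}{2\sqrt{m^{s-1}q_1\cdots q_s}}.$$
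\end{lem}
\noindent{\bf Proof of Lemma \ref{multi}}\quad For $t>0$, let $f_t(\ell)=e^{-t}t^\ell/\ell!$, with $f_t(-1)=0$. This sequence starts at $0$, tends to $0$, and satisfies $f_t(\ell-1)=f_t(\ell)\,\ell/t$. The Poisson law has variance $t$, so
$$2\max_\ell f_t(\ell)\leq\sum_{\ell\geq0}|f_t(\ell)-f_t(\ell-1)|=\sum_{\ell\geq0}f_t(\ell)\frac{|\ell-t|}{t}\leq\frac1{\sqrt t}.$$
Stirling's inequality $m!\leq e\sqrt m\,(m/e)^m$ says that $f_m(m)\geq1/(e\sqrt m)$. Hence, for every possible value $z$ of $Z$,
$$\Prob(Z=z)=\frac{\prod_{a=1}^sf_{mq_a}(z_a)}{f_m(m)}\leq\frac{e\,2^{-s}}{\sqrt{m^{s-1}q_1\cdots q_s}}.$$
Such a $z$ is determined by its first $s-1$ entries, and therefore
$$\sum_z2^{-\|z-Z'\|_1/2}\leq\Big(\sum_{\ell\in\mathbb Z}2^{-|\ell|/2}\Big)^{s-1}=(3+2\sqrt2)^{s-1}\leq6^{s-1}.$$
Condition on $Z'$, multiply the last two bounds, and use $e/6<1/2$.\fin

\end{document}
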